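\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EV}{\textsc{EverlastingValidation}}
\newcommand{\EP}{\textsc{EverlastingPlan}}
\newcommand{\PR}{\textsc{PlannedRound}}
\newcommand{\CR}{\textsc{CitationRound}}
\newcommand{\Base}{\textsc{Base}}

\title{The Fair Price of an Analysis Plan:\\ Optimal Sample Complexity for Every Pattern of Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In most data analyses, each query is informed by some earlier answers and not by others. We determine how many samples every such pattern requires, up to polylogarithmic factors. Let a partial order specify which answers each statistical query may use. The sample complexity at accuracy $\tau$ is the minimum, over partitions of the queries into classes $C$, of $\sum_C(1/\tau^2+\sqrt{A(C)}/\tau)$, where $A(C)$ is the largest number of members of $C$ lying at or below one member. The lower bound holds against mechanisms designed for the given order. It combines a new approximate min--max theorem for partial orders with a fingerprinting attack that routes its evidence along a flow. We obtain an everlasting database in which every set of planned queries pays nearly the least it could pay on its own. If dependencies are disclosed only as the queries arrive, the cost at fixed accuracy rises to its $3/2$ power, and this exponent is optimal.
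\end{abstract}

\section{Introduction}

Suppose that a laboratory uses one validation server for several years. Some of its experiments run in large parallel sweeps. Others run one at a time, each prompted by the last. Its teams work separately and compare results now and then. How much data must the server buy to keep all of its answers accurate, and how should the bill be divided?

Woodworth, Feldman, Rosset and Srebro \cite{WFRS} answered this for two kinds of users. Their everlasting database charges for queries and spends the revenue on samples. A user pays $O(\log M)$ for $M$ non-adaptive queries, and $\tilde O(\sqrt M)$ for $M$ \emph{autonomous} queries, which may depend on one another but on nothing else. Both prices are nearly optimal. The laboratory lies somewhere in the exponential gap between them. That paper closes by observing that a framework for such ``slightly adaptive'' users is missing.

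We describe a user by a \emph{plan}: a partial order $P$ on $M$ queries, in which $j\prec i$ means that query $i$ may depend on the answer to query $j$. Non-adaptive users are antichains, and autonomous users are chains. For a set $C$ of queries let $A(C)=\max_{i\in C}|\{j\in C:j\preceq i\}|$. Our main result (Theorem~\ref{thm:main}) is that for \emph{every} plan, the number of samples needed for accuracy $\tau$ is
\begin{equation}\label{eq:kappa}
\kappa_\tau(P)=\min_{\text{partitions }\mathcal C\text{ of }P}\ \sum_{C\in\mathcal C}\left(\frac1{\tau^2}+\frac{\sqrt{A(C)}}{\tau}\right),
\end{equation}
up to polylogarithmic factors. We use this result to build a database, \EP, with the following properties.
\begin{description}[noitemsep]
\item[Validity] With high probability every answer is accurate, whether or not users keep to their plans.
\item[Self-Sustainability] Revenue covers all samples beyond an initial budget, however many queries arrive.
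\item[Cost for Planned Users] A user who registers and follows a plan $P$ pays $\tilde O(\kappa_\tau(P))$. No mechanism can serve this user with substantially less data.
\item[Fair Shares] The bill is divided among the queries so that every subset $U$ pays $\tilde O(\kappa_\tau(U))$. No group could save more than a polylogarithmic factor by building its own database.
\end{description}
The prices can be computed in polynomial time. The optimal dependence on $\tau$ uses a submission order computed from the plan. For fixed $\tau$, the characterization holds in every submission order. Registration is also necessary: if queries only cite their sources as they arrive, the best guarantee for fixed $\tau$ is $\tilde\Theta(\kappa_\tau(P)^{3/2})$ (Section~\ref{sec:alt}).

Most of the difficulty is in the lower bound. A fingerprinting attack keeps a running score for each potential sample point and removes the points whose scores are high. In a general plan there is no running score, because different queries see different evidence. The mechanism, meanwhile, sees everything and can secretly correlate its answers to unrelated queries. We replace the running score by an average along a random descending chain, and we show that a suitable random chain exists whenever there is no cheap partition.

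\paragraph{Relationship to prior work}
For a chain, the line of work begun by Dwork et al.\ \cite{DFHPRR} gave $\tilde O(\sqrt M/\tau^2)$ samples \cite{BNSSSU}. Gribelyuk et al.\ \cite{GLLMWYZ} recently achieved $\tilde O(\sqrt M/\tau+1/\tau^2)$, matching the fingerprinting lower bounds of Hardt and Ullman \cite{HU} and Steinke and Ullman \cite{SU}. We use their mechanism as a black box. For $r$ rounds of adaptivity, $\tilde O(r/\tau^2)$ samples suffice \cite{DFHPRR}. Liu et al.\ \cite{LQGGU} extract a dependency graph from a program and use its depth to choose a mechanism. The bounds given by depth and by $\sqrt M$ can both be polynomially too large (Section~\ref{sec:app}), and we know of no earlier characterization for arbitrary plans. Other work restricts how analysts update their state \cite{ZH} or the geometry of their queries \cite{NT}. We restrict only the flow of information.

\section{Model formulation}

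We follow the model of \cite{WFRS}. There is an unknown distribution $\D$ on a finite domain $\X$ of arbitrary size, and each sample costs one unit. A query is a function $q:\X\to[0,1]$. An answer $a$ is \emph{$\tau$-accurate} if $|a-\E_{x\sim\D}\,q(x)|\le\tau$, where $\tau\in(0,1]$. Queries are produced by a sequence of randomized querying rules, which may depend on $\D$ and on all earlier queries, answers and prices. A \emph{user} is a fixed subsequence of these rules.

A \textbf{plan} is a partial order $P$ on $M$ elements. We call $j$ a \emph{predecessor} of $i$, and $i$ a \emph{successor} of $j$, if $j\prec i$. A \textbf{user with plan $P$} has one rule for each $i\in P$. The rules are run in the order of a linear extension of $P$, and the rule for $i$ sees only $(q_j,a_j)_{j\prec i}$. Transitivity is natural here, since a query can record whatever its author has seen. Subsets of $P$ carry the induced order. \emph{Components} of a subset are the connected components of its comparability graph.

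A mechanism \emph{serves} $P$ in a given submission order with confidence $1-\beta$ if, for every $\D$ and every user with plan $P$ who submits in that order, all answers are $\tau$-accurate with probability at least $1-\beta$. It may know $P$, keep state, and use unlimited computation. The \textbf{stand-alone cost} $n^*(P,\tau,\beta)$ is the least $n$ such that, for some submission order and on every finite domain, a mechanism with $n$ samples serves $P$ with confidence $1-\beta$.

Throughout, $L=\ln(2M/\tau)$, and $\tilde O$ hides powers of $\ln(2M/(\tau\beta))$. We write
\[
c(k)=\frac1{\tau^2}+\frac{\sqrt k}{\tau},\qquad k_s=4^s\lceil\tau^{-2}\rceil\quad(s=0,1,\dots).
\]
The \emph{cost} of a partition is $\sum_Cc(A(C))$, so $\kappa_\tau(P)$ is the least cost. We will use the inequalities
\begin{equation}\label{eq:scales}
2^s/\tau^2\le c(k_s)\le3\cdot2^s/\tau^2,\qquad \kappa_1(P)/\tau\le\kappa_\tau(P)\le\kappa_1(P)/\tau^2 .
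\end{equation}

\section{\PR}\label{sec:round}

Our first mechanism serves a single honest user. It is built from \Base$(k,\tau,\delta)$, the mechanism of \cite{GLLMWYZ}, which answers $k$ adaptive queries with failure probability $\delta$ using $c(k)\operatorname{polylog}(2k/(\tau\delta))$ samples (Proposition~\ref{prop:base}).

It is not enough to run \Base\ once for each class of a partition. A class $C$ may be far larger than $A(C)$. Moreover, \Base\ keeps state, so it carries information between queries that the plan keeps apart. We therefore reorganize the plan into \emph{sessions}, each of which acts as an autonomous user of its dataset. Many sessions can then share one dataset, as autonomous users do in \cite{WFRS}.

A \emph{clock} is a map $\phi:P\to\{0,1,\dots\}$ with $\phi(j)\le\phi(i)$ whenever $j\prec i$. The \emph{$s$-windows} are the sets $\{i:\lfloor\phi(i)/2^s\rfloor=u\}$, and the \emph{$s$-cells} are the components of the $s$-windows. Each $s$-cell lies inside an $(s+1)$-cell. A \emph{schedule} consists of a clock and a partition of $P$ into sessions, each with a \emph{scale} $s\ge0$, such that
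\begin{itemize}
\item[$(*)$] a session of scale $s$ lies in a single $s$-cell, and all other elements of that cell belong to sessions of smaller scale.
\end{itemize}

\begin{algorithm}[h]
\caption{\PR$(P,\tau,\beta)$}
\begin{algorithmic}[1]
\STATE Compute a partition by Lemma~\ref{lem:greedy}, and from it a schedule and sizes $K_s$ by Lemma~\ref{lem:schedule}
\FOR{each $s$ and each $s$-window that contains a session of scale $s$}
\STATE Buy one dataset for \Base$(K_s,\tau,\beta/M)$
\STATE For each scale-$s$ session in the window, start a copy of \Base\ on this dataset with independent coins
\ENDFOR
\FOR{each $i\in P$ in order of increasing $\phi$, with ties broken by a linear extension}
\STATE \textbf{Output:} the answer to $q_i$ given by the copy belonging to the session of $i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Three lemmas give the guarantees of this mechanism. For weights $\pi_i$, write $\pi(U)=\sum_{i\in U}\pi_i$.

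\begin{lemma}\label{lem:greedy}
In polynomial time one can compute a partition of $P$ and weights $\pi_i>0$ such that the partition has cost $\pi(P)$, and $\pi(U)=O(L^{5/2})\,\kappa_\tau(U)$ for every $U\subseteq P$.
\end{lemma}

\begin{lemma}\label{lem:schedule}
From a partition of cost $\Gamma$, one can compute in expected polynomial time a schedule with $\max\phi=O(\tau^2\Gamma L^3)$. Its scales satisfy $s=O(L)$ and $2^s\le2\tau^2\Gamma$, and each session of scale $s$ has at most $K_s=O(4^sL/\tau^2)$ elements.
\end{lemma}

\begin{lemma}\label{lem:round}
\PR$(P,\tau,\beta)$ serves $P$, in the order it prescribes, with confidence $1-\beta$. It buys $\tilde O(\pi(P))=\tilde O(\kappa_\tau(P))$ samples.
\end{lemma}

Lemma~\ref{lem:greedy} comes from greedily removing large cheap classes, which we find by minimum cuts. For Lemma~\ref{lem:schedule} we build one clock for each scale and add the clocks with weights $2^s$. Lemma~\ref{lem:round} rests on $(*)$, which prevents a long session from carrying information between short sessions that share data.

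If the submission order is not ours to choose, stateless Gaussian noise loses at most a factor $1/\tau$.

\begin{lemma}\label{lem:gauss}
Given a partition of $P$, buy a separate dataset of size $\tilde O(\sqrt{A(C)}/\tau^2)$ for each class $C$. Answer each query with its empirical mean on the dataset of its class, plus independent Gaussian noise of variance $\tau^2/(8\ln(4M/\beta))$. This serves $P$ in every submission order with confidence $1-\beta$.
\end{lemma}

Lemma~\ref{lem:greedy} is proved in Appendix~\ref{app:flows}, and Lemmas~\ref{lem:schedule}--\ref{lem:gauss} in Appendix~\ref{app:round}.

\section{\EP\ and pricing}\label{sec:pricing}

\PR\ trusts its user, and a public database cannot. We therefore check every planned answer against \EV\ \cite{WFRS}, whose guarantees are recalled in Proposition~\ref{prop:ev}. The answer used for the check stays secret unless the check fails. An honest planned user learns nothing from it, and so pays the non-adaptive price for being checked.

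\begin{algorithm}[h]
\caption{\EP$(\tau,\beta)$}
\begin{algorithmic}[1]
\STATE Start \EV$(\tau/3,\beta/3)$ with its initial budget
\LOOP
\IF{a plan $P$ is registered}
\STATE Start a new \PR$(P,\tau/3,\beta/3)$, and let $n$ be the number of samples it needs
\STATE Sell the registrant an ordered list of private tickets, charging $n\pi_i/\pi(P)$ for the ticket of $i\in P$
\ENDIF
\IF{a query $q$ arrives}
\STATE Get an answer $b$ from \EV, and pass on its charge
\IF{$q$ carries the next ticket of a registered plan}
\STATE Get an answer $a$ from that plan's \PR
\STATE \textbf{Output:} $a$ if $|a-b|\le2\tau/3$, and $b$ otherwise
\ELSE
\STATE \textbf{Output:} $b$
\ENDIF
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Let $\omega$ denote all randomness outside \EV. Once $\omega$ is fixed, the queries that \EV\ receives are functions of its own earlier outputs, so Proposition~\ref{prop:ev} applies. In particular, non-adaptive and autonomous users who register nothing keep the cost guarantees of \cite{WFRS}.

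\begin{theorem}[Validity]
For arbitrary querying rules and registrations, all answers of \EP\ are $\tau$-accurate with probability at least $1-\beta$.
\end{theorem}
\begin{proof}
Each output is within $2\tau/3$ of the corresponding $b$. With probability at least $1-\beta/6$, every $b$ is $\tau/3$-accurate.
\end{proof}

\begin{theorem}[Sustainability]
Apart from the initial budget, the revenue of \EP\ covers every sample it buys.
\end{theorem}
\begin{proof}
The tickets of a plan cost $n$ in total, and \EV\ sustains itself.
\end{proof}

\begin{theorem}[Cost and fair shares]\label{thm:cost}
Suppose that a user with plan $P$ registers $P$ and uses the tickets in order. For every $U\subseteq P$, the tickets of $U$ cost $\tilde O(\kappa_\tau(U))$. With probability at least $1-\beta$, all other charges to the user total $O(\ln(2M)/\tau^2)$.
\end{theorem}
\begin{proof}
The first claim follows from Lemmas~\ref{lem:greedy} and~\ref{lem:round}, since $\kappa_{\tau/3}\le9\kappa_\tau$.

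Let $\bar q_i,\bar a_i$ be the queries and answers produced when the user interacts with \PR\ alone. They are determined by $\omega$. Consider a second experiment in which the user submits the $\bar q_i$ whatever the database outputs. Given $\omega$, this user is non-adaptive. So, except with probability $\beta/3+\beta/3+\beta/6$, the user's charges from \EV\ total $O(\ln(2M)/\tau^2)$, every $\bar a_i$ is $\tau/3$-accurate, and every $b$ is $\tau/3$-accurate. On this event the database outputs $\bar a_i$ for every $i$. By induction over time, the real experiment then coincides with the second one.
\end{proof}

Several teams can register one joint plan. Taking $U$ to be the queries of one team, Theorem~\ref{thm:cost} bounds that team's bill by the pattern among its own queries, including dependencies that pass through other teams. The rest of the plan affects only the logarithmic factors.

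\section{Optimality}\label{sec:opt}

We now show that no mechanism improves substantially on a partition. The certificates are fractional versions of partitions into chains.

A \emph{flow} on a nonempty set $Q\subseteq P$ is a nonnegative matrix $F\in\mathbb R^{Q\times Q}$ whose row and column sums are at most $1$, and in which $F_{ij}=0$ unless $j\prec i$. It describes a walk that steps from $i$ to $j$ with probability $F_{ij}$ and otherwise stops. Define
\[
w(F)=|Q|-\sum_{i,j}F_{ij},\qquad G=\sum_{t\ge1}F^t,\qquad g(F)=\max_{i}\Big(\sum_jG_{ij}^2\Big)^{1/2}.
\]
The sum defining $G$ is finite, and $w(F)\ge1$ because minimal elements have zero rows. When $F$ links consecutive elements in a partition into chains, $w(F)$ is the number of chains. The sum $\sum_jG_{ij}^2$ is the expected number of later elements shared by two independent walks from $i$.

\begin{lemma}\label{lem:duality}
For every nonempty $Q\subseteq P$, one can find in polynomial time a nonempty set $C\subseteq Q$ and a flow $F$ on $Q$ such that, with $\rho=|C|/c(A(C))$,
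\[
w(F)=O(\rho L/\tau^2)\qquad\text{and}\qquad g(F)=O(\tau\sqrt L).
\]
\end{lemma}

\begin{lemma}\label{lem:attack}
Let $\tau\le1/100$, and let $F$ be a flow on $Q\subseteq P$. If, on every finite domain, $n$ samples suffice to serve $P$ in some order with confidence $1/2$, then
\[
n=\Omega\left(\frac{|Q|}{w(F)\big(\tau^2+\tau g(F)\sqrt L\big)}\right).
\]
\end{lemma}

Lemma~\ref{lem:duality} says that either a large part of $Q$ is cheap, or $Q$ supports long walks that rarely meet. Lemma~\ref{lem:attack} turns such walks into an attack. Query $i$ ignores a point if the evidence that it is in the sample, averaged over the walk from $i$, exceeds a threshold. A small $g(F)$ permits a low threshold. A maximum principle then limits the total influence of each sample point to about $w(F)$ times the threshold, while accuracy requires influence $\Omega(1)$ per query from the sample as a whole. The proofs are in Appendices~\ref{app:flows} and~\ref{app:attack}.

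\begin{theorem}[The cost of every plan]\label{thm:main}
For every plan $P$ on $M$ queries, every $\tau\le1/100$ and every $\beta\le1/2$,
\[
\Omega\left(\frac{\kappa_\tau(P)}{\ln^3(2M/\tau)}\right)\ \le\ n^*(P,\tau,\beta)\ \le\ \kappa_\tau(P)\cdot\operatorname{polylog}\frac{2M}{\tau\beta}.
\]
In every prescribed submission order, the same lower bound holds and $\tilde O(\kappa_\tau(P)/\tau)$ samples suffice.
\end{theorem}
\begin{proof}
The upper bounds follow from Lemmas~\ref{lem:round} and~\ref{lem:gauss} and from \eqref{eq:scales}.

For the lower bound, let $Q_1=P$. Apply Lemma~\ref{lem:duality} to $Q_t$ to obtain $C_t$ and $\rho_t$, set $Q_{t+1}=Q_t\setminus C_t$, and continue until nothing is left. The sets $C_t$ partition $P$, and $\sum_t|C_t|/|Q_t|\le1+\ln M$. Hence
\[
\kappa_\tau(P)\le\sum_t\frac{|C_t|}{\rho_t}\le(1+\ln M)\max_t\frac{|Q_t|}{\rho_t}.
\]
Lemma~\ref{lem:attack}, applied to the flow on the maximizing $Q_t$, gives $n=\Omega(|Q_t|/(\rho_tL^2))=\Omega(\kappa_\tau(P)/L^3)$.
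\end{proof}

The lower bound also applies to prices. Suppose that a self-sustaining database, facing any lone user with plan $P$, is accurate and charges at most $B$ with probability at least $1/2$. It can be simulated by buying in advance as many samples as $B$ plus its initial budget. So this sum is $\tilde\Omega(\kappa_\tau(P))$. The same holds for each subplan $U$, which makes the guarantee of Theorem~\ref{thm:cost} nearly optimal for all subsets at once.

\paragraph{Relationship to prior work on orders and fingerprinting}
When only antichains are allowed as classes, Mirsky's theorem \cite{Mirsky} says that a long chain is the only obstacle to a cheap partition. Lemma~\ref{lem:duality} plays this role for \eqref{eq:kappa}. Its proof puts capacities into Fulkerson's proof of Dilworth's theorem \cite{Fulkerson} and mixes the resulting flows across scales. Random paths with few intersections were studied in percolation by Benjamini, Pemantle and Peres \cite{BPP}, and large mutually incomparable sets by Fox and Pham \cite{FP}. The masking of queries and the removal of accused points come from \cite{HU,SU}. The correlation identity we use is a form of the fingerprinting lemma \cite{BSU,KLSU}. What is new in the attack is the score defined by a flow and its analysis.

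\section{An Alternative Approach: \CR}\label{sec:alt}

Registering a plan takes foresight. It would be more convenient for each query to cite its sources when it is submitted. In the \emph{citation model}, the mechanism is told only $M$ in advance, and each query arrives with a truthful list of its predecessors. The mechanism \CR\ builds a partition as it goes.

\begin{algorithm}[h]
\caption{\CR$(M,\tau,\beta)$}
\begin{algorithmic}[1]
\FOR{each query $i$}
\STATE Put $i$ in the first class $t\ge1$ that contains fewer than $t$ predecessors of $i$
\STATE If class $t$ is new, buy a dataset of size $\tilde O(\sqrt t/\tau^2)$ for it
\STATE \textbf{Output:} the noisy empirical mean of Lemma~\ref{lem:gauss} on this dataset
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[The value of planning]\label{thm:online}
\leavevmode
\begin{enumerate}[label=(\alph*),noitemsep]
\item \CR\ serves every plan $P$, in every order, with confidence $1-\beta$. It buys $\tilde O(\kappa_1(P)^{3/2}/\tau^2)$ samples.
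\item Let $\tau\le1/100$ and $r\ge2$. There is a family of plans, each with $r^4$ queries and $\kappa_1(P)\le3r+1$, together with a common submission order, with the following property. If, on every finite domain, one mechanism with $n$ samples serves all of these plans in the citation model with confidence $1/2$, then $n=\Omega\big(r^{3/2}/(\tau\sqrt{\ln(r/\tau)})\big)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:online}. A database that is told nothing about dependencies, such as \EV, has even less information than one in the citation model. By part (b), no such database can offer every user a price close to the stand-alone cost.

\section{Potential applications}\label{sec:app}

The formula \eqref{eq:kappa} can often be evaluated by hand. Consider first a competition with $r$ seasons and $T$ teams. Each team makes $k$ sequential submissions per season, and all results are published between seasons. With $M=rTk$,
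\[
\kappa_\tau(P)=\Theta\big(\min\{r\,c(k),\ c(M)\}\big).
\]
For the upper bound, use one class per season or a single class. For the lower bound, a class with $A(C)=a$ has at most $T\min\{a,k\}$ elements in the last season it meets, and fewer than $a$ elsewhere. Since $c(x)$ and $x/c(x)$ are increasing, $|C|/c(a)\le Tk/c(k)+M/c(M)$, and the claim follows by summing over classes. So the better of two simple policies is nearly optimal: replace the test set every season, or never replace it. For fixed $\tau$, $r=k$ and $T=k^2$, the cost is $\tilde\Theta(k^{3/2})$, although the depth and $\sqrt M$ both equal $k^2$.

Next consider a study run in batches, each depending on all earlier batches. Sort the batch sizes as $m_1\ge m_2\ge\cdots$. Then
\[
\kappa_\tau(P)=\Theta\Big(\min_{t\ge1}\Big\{\frac t{\tau^2}+\frac1\tau\Big(\sum_{j>t}m_j\Big)^{1/2}\Big\}\Big).
\]
For the upper bound, give each of the $t$ largest batches its own class and put the rest in one more. Conversely, a class $C$ has fewer than $A(C)$ elements outside the last batch it meets, so any partition into $t$ classes has $\sum_CA(C)\ge\sum_{j>t}m_j$. Large sweeps should therefore get fresh data, while the small steps between them share one long-lived holdout. For fixed $\tau$, a sequence of $r^2$ single queries interleaved with $r$ sweeps of size $r^3$ costs $\tilde\Theta(r)$, although the depth and $\sqrt M$ are both $\Theta(r^2)$.

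For less regular workflows, Lemma~\ref{lem:greedy} approximates the cost in polynomial time. Any upper bound on the dependencies, for instance one obtained by program analysis as in \cite{LQGGU}, can serve as the plan.

\section{Conclusion and extensions}

Every pattern of adaptivity has a cost given by one optimization problem on its partial order. Up to polylogarithmic factors, this cost can be computed efficiently, divided fairly, and attained by a database that does not trust its users. The optimal mechanism does nothing more than share datasets among autonomous sessions, so the notion of autonomy from \cite{WFRS} is enough to handle all plans.

Several questions remain. We do not know whether the optimal dependence on $\tau$ is attainable in every submission order, and we have not tried to optimize the logarithms. Theorem~\ref{thm:online} does not determine the exponent for a database that receives no citations. Finally, our lower bounds use exponentially large domains and arbitrary queries. It would be useful to combine a plan with restrictions on the queries themselves.

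\appendix

\section{Proofs of Lemmas \ref{lem:greedy} and \ref{lem:duality}}\label{app:flows}

\begin{lemma}\label{lem:cut}
For every nonempty $Q\subseteq P$ and integer $k\ge1$, one can find in polynomial time a flow $F$ on $Q$ with entries at most $1/k$, and a set $C\subseteq Q$ with $A(C)\le k$ and $|C|\ge w(F)$.
\end{lemma}
\begin{proof}
Let $m=|Q|$. Build a network with two nodes $i^+,i^-$ for each $i\in Q$. Join the source to each $i^+$, and each $i^-$ to the sink, with capacity $1$. Join $i^+$ to $j^-$ with capacity $1/k$ whenever $j\prec i$. The middle edges of a maximum flow form a flow $F$ on $Q$, and its value is $m-w(F)$.

Take a minimum cut. Let $X$ be the set of $i$ with $i^+$ on the source side, and $Y$ the set of $j$ with $j^-$ on the sink side. Write $e(X,Y)=|\{(i,j)\in X\times Y:j\prec i\}|$. The cut has capacity $(m-|X|)+(m-|Y|)+e(X,Y)/k$. So for $C=X\cap Y$,
\[
w(F)=|X|+|Y|-m-e(X,Y)/k\le|C|-e(C,C)/k .
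\]
While some element has at least $k$ predecessors in $C$, delete it from $C$. This never decreases the right side. At the end, $A(C)\le k$ and $|C|\ge w(F)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:duality}]
Let $m=|Q|$ and $\bar s=\lceil\log_2m\rceil$. For $0\le s\le\bar s$, let $F_s,C_s$ come from Lemma~\ref{lem:cut} with $k=k_s$. For $s>\bar s$, let $F_s=0$. Choose $C$ among the $C_s$ to maximize $|C_s|/2^s$, and call the maximum $W$. Then $W\ge|C_0|\ge1$, and $W\le3\rho/\tau^2$ by \eqref{eq:scales}. Put
\[
F=\sum_{s\ge0}2^{-s-1}F_s .
\]
This is a convex combination of flows, so it is a flow, and
\[
w(F)=\sum_{s\ge0}2^{-s-1}w(F_s)\le\frac{(\bar s+1)W}2+\frac m{2^{\bar s+1}}\le\frac{(\bar s+2)W}2=O(\rho L/\tau^2).
\]

To bound $g(F)$, write $F^t=\E[F_{s_1}\cdots F_{s_t}]$, where the $s_l$ are independent with $\Pr[s_l=s]=2^{-s-1}$. Multiplying a nonnegative matrix by a flow, on either side, cannot increase its largest entry. So the entries of the product are at most $\tau^24^{-\max_ls_l}$. With $x_s=t2^{-s-1}$, we have $\Pr[\max_ls_l=s]\le(1-2^{-s-1})^t\le e^{-x_s}$. Therefore
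\[
(F^t)_{ij}\le\frac{4\tau^2}{t^2}\sum_{s\ge0}x_s^2e^{-x_s}\le\frac{4\tau^2}{t^2}\cdot\frac83\sum_{s\ge0}\int_{x_s/2}^{x_s}xe^{-x}\,dx\le\frac{11\tau^2}{t^2}.
\]
Every power of $F$ has row sums at most $1$, and $F^m=0$. Hence
\[
\sum_jG_{ij}^2\le2\sum_{1\le t'\le t\le m}\ \sum_j(F^{t'})_{ij}(F^t)_{ij}\le2\sum_{t=1}^mt\cdot\frac{11\tau^2}{t^2}\le22\tau^2(1+\ln m).\qedhere
\]
\end{proof}

For a flow $F$, define $\nu^\top=\one^\top(I-F)$. The definitions give
\begin{equation}\label{eq:nu}
\nu\ge0,\qquad\textstyle\sum_j\nu_j=w(F),\qquad\nu^\top(I+G)=\one^\top .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
We first show that the set found in Lemma~\ref{lem:duality} is nearly the best available: every nonempty $B\subseteq Q$ satisfies
\begin{equation}\label{eq:weak}
|B|\le w(F)\big(1+g(F)\sqrt{A(B)}\big)=O(L^{3/2})\,\rho\,c(A(B)).
\end{equation}
Start the walk from the measure $\nu$. By \eqref{eq:nu} its total mass is $w(F)$, and each element is visited with mass exactly $1$. After a first visit to $B$ at $i$, the expected number of further visits is $\sum_{j\in B,\,j\prec i}G_{ij}\le g(F)\sqrt{A(B)}$, by Cauchy--Schwarz. This proves \eqref{eq:weak}.

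The rest is the standard analysis of greedy covering \cite{Chvatal}. Construct $Q_t,C_t,\rho_t$ as in the proof of Theorem~\ref{thm:main}, and set $\pi_i=1/\rho_t$ for $i\in C_t$. The partition $\{C_t\}$ has cost $\pi(P)$. Take any nonempty $B\subseteq P$ and list it in reverse order of removal. If its $h$th element $i$ is removed at step $t$, then $|B\cap Q_t|\ge h$. Applying \eqref{eq:weak} to $B\cap Q_t$ gives $\pi_i=O(L^{3/2})\,c(A(B))/h$. Thus $\pi(B)=O(L^{5/2})\,c(A(B))$. Sum this over the classes of an optimal partition of $U$.
\end{proof}

\section{Proofs from Section \ref{sec:round}}\label{app:round}

In the next two lemmas, the elements of a set $V\subseteq P$ are called \emph{marked}.

\begin{lemma}\label{lem:firstfit}
Let $b_1\le b_2\le\cdots$ be positive integers. Define the level $\lambda(i)$ of $i\in P$ recursively, as the least $t\ge1$ such that fewer than $b_t$ marked predecessors of $i$ have level $t$. Then $\lambda$ is a clock. If $r=\max\lambda$, then for every partition $\mathcal C$ of $V$ and every $1\le t\le r$,
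\[
r-t\le\sum_{C\in\mathcal C}\big(1+A(C)/b_t\big).
\]
\end{lemma}
\begin{proof}
If $j\prec i$ and $t<\lambda(j)$, then $j$ has at least $b_t$ marked predecessors of level $t$, and so does $i$. Thus $\lambda(i)\ge\lambda(j)$.

Start at an element of level $r$. Step to a uniformly random marked predecessor of level $r-1$, from there to one of level $r-2$, and so on down to level $t$. Each step has at least $b_t$ choices. Not counting the start, the walk visits $r-t$ marked elements. After its first visit to a class $C$, fewer than $A(C)$ elements of $C$ remain reachable. Each of them can be chosen at only one step, and so is visited with conditional probability at most $1/b_t$. The expected number of visits to $C$ is therefore at most $1+A(C)/b_t$.
\end{proof}

The last step of the next proof uses random landmarks, an idea familiar from reachability algorithms \cite{Cohen,JLS}.

\begin{lemma}\label{lem:clock}
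Suppose that $V$ is partitioned into $h\ge1$ classes, each with $A(C)\le k$, where $k$ is an integer. In expected polynomial time one can find a clock on $P$ with maximum $O(hL^3)$, such that every component of every level set contains at most $2k$ marked elements.
\end{lemma}
\begin{proof}
We refine an ordered partition of $P$ three times. Each refinement is monotone within each existing part, so numbering the final parts lexicographically gives a clock.

\emph{Step 1.} Split $P$ by the levels of Lemma~\ref{lem:firstfit}, with all $b_t=k$. There are at most $2h+1$ levels. Every element has fewer than $k$ marked predecessors in its own part.

\emph{Step 2.} Given a part $X$, let $X'$ consist of its elements that have at least $2k$ marked successors in $X$. The set $X'$ is downward closed in $X$. There are at most $k|X\cap V|$ comparable pairs in $X\cap V$, so $|X'\cap V|\le|X\cap V|/2$. Put $X\setminus X'$ last and repeat on $X'$. This splits $X$ into $O(L)$ parts. Every element now has fewer than $2k$ marked successors in its own part.

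\emph{Step 3.} Given a part $Y$ and $i\in Y$, let $N(i)=\{j\in Y\cap V:j\preceq i\}$. Put first the elements with $N(i)=\emptyset$, which are all unmarked. Split the others by $e=\lfloor\log_2|N(i)|\rfloor$. For each $e$, form a set $V_e$ by keeping each element of $Y\cap V$ independently with probability $\min\{1,\,3\cdot2^{-e}\ln(2M)\}$. By Chernoff and union bounds, with probability at least $1/2$ every $i$ with this value of $e$ satisfies
\[
1\le|N(i)\cap V_e|\le36\ln(2M).
\]
Resample until this holds, and split further by $|N(i)\cap V_e|$. In all, $Y$ is split into $O(L^2)$ parts.

If $j\prec i$ lie in one of the parts indexed by $e$, then $N(j)\cap V_e$ and $N(i)\cap V_e$ are nested and have the same size, so they are equal. This nonempty set is therefore constant on each component. Hence the component lies at or above a single marked $v\in Y$. By Step~2 it has at most $2k$ marked elements.
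\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
Assign to each class $C$ the least $s$ with $A(C)\le k_s$. By \eqref{eq:scales}, $2^s\le2\tau^2c(A(C))$. Let $V_s$ be the union of the $h_s$ classes assigned $s$, and let $\bar s=O(L)$ be the largest value assigned. Then $2^{\bar s}\le\sum_sh_s2^s\le2\tau^2\Gamma$.

Let $\phi_s$ be the clock of Lemma~\ref{lem:clock} for $V_s$ and $k_s$, with $\phi_s=0$ if $h_s=0$. Put $\phi=\sum_s2^s\phi_s$, so that $\max\phi=O(\tau^2\Gamma L^3)$. If $j\prec i$ lie in the same $s$-window, then
\[
0\le2^s(\phi_s(i)-\phi_s(j))\le\phi(i)-\phi(j)<2^s,
\]
so $\phi_s(i)=\phi_s(j)$. Each $s$-cell is thus a connected subset of a level set of $\phi_s$, and contains at most $2k_s$ elements of $V_s$.

Let $K_s=2(\bar s+2)k_s$. Initially all elements are free. For $s=0,\dots,\bar s$ in turn, whenever an $s$-cell has between $1$ and $K_s$ free elements, make all of them into one session of scale $s$. They are then no longer free. Property $(*)$ and the size bound are immediate.

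It remains to show that no element stays free. We claim that after stage $s$, an $s$-cell $X$ with $f$ free elements satisfies
\[
\sum_{s'>s}|X\cap V_{s'}|\ge\Big(1-\frac{s+1}{\bar s+2}\Big)f .
\]
Let $f_0$ be the number of free elements of $X$ just before stage $s$. Then $\sum_{s'\ge s}|X\cap V_{s'}|\ge(1-\frac s{\bar s+2})f_0$. For $s=0$ this is trivial, and for $s>0$ it follows by summing the inductive hypothesis over the $(s-1)$-cells in $X$. If $f_0\le K_s$, then $f=0$ and the claim holds. Otherwise $f=f_0$ and $|X\cap V_s|\le2k_s<f/(\bar s+2)$, and the claim follows by subtraction. At $s=\bar s$ the left side is zero, so $f=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $\Gamma=\pi(P)$, and fix the schedule. Since $2^s\le2\tau^2\Gamma$, there are $O(\tau^2\Gamma L^3/2^s)$ nonempty $s$-windows. Each needs $\tilde O(c(K_s))=\tilde O(2^s/\tau^2)$ samples. Summing over $O(L)$ scales gives $\tilde O(\Gamma)$.

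Fix a session of scale $s$, with cell $X$ and dataset $S$. Condition on all randomness other than $S$ and the coins of this session's copy of \Base. The dataset $S$ is not used before its window begins, so all queries and answers before the window are now fixed. A predecessor of an element of $X$ either comes before the window or lies in $X$. By $(*)$, every other session that meets $X$ has smaller scale, and so is contained in $X$. The data and coins of these sessions are fixed.

By induction along the submission order, every query in $X$ is therefore a fixed function of the earlier answers given to our session. Its copy of \Base\ thus faces an ordinary analyst who asks at most $K_s$ queries, and errs with probability at most $\beta/M$. There are at most $M$ sessions, and a union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
With probability at least $1-\beta/2$, all noise terms have magnitude at most $\tau/2$. Fix $i\in C$. Since the mechanism is stateless, $q_i$ can be generated by simulating only the predecessors of $i$. This simulation uses the dataset of $C$ through fewer than $A(C)$ noisy means, and its other inputs are independent of that dataset. Let $\epsilon=\tau/26$ and $\delta=\beta\epsilon/(4M\ln(2/\epsilon))$. By Proposition~\ref{prop:dp}(i), a dataset of size $\tilde O(\sqrt{A(C)}/\tau^2)$ makes $q_i$ the output of an $(\epsilon,\delta)$-differentially private algorithm. By part (ii), the empirical mean of $q_i$ is then $\tau/2$-accurate except with probability $\beta/(2M)$. Take a union bound over $i$.
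\end{proof}

\section{Proof of Lemma \ref{lem:attack}}\label{app:attack}

We first describe an experiment that is also used in Appendix~\ref{app:online}. Let $\tau\le1/100$ and $N=\lceil20(n+1)/\tau^2\rceil$. Consider a mechanism with $n$ samples on the domain $[N]\times\{0,1\}^Q$. Queries outside $Q$ are identically zero, and their answers are ignored.

Draw independent uniform masks $z_x\in\{0,1\}^Q$ for $x\in[N]$, and let $\D$ be uniform on the points $(x,z_x)$. Let $S\subseteq[N]$ be the set of indices that occur in the mechanism's sample. For each $i\in Q$, independently draw $p_i$ uniformly from $[1/4,3/4]$, and then independent bits $\xi_{ix}\sim\mathrm{Bernoulli}(p_i)$. Let $\Hist_i$ be the history before query $i$. It consists of the sample, the mechanism's coins, and the values $p_j,(\xi_{jx})_x,(z_{xj})_x$ for \emph{all} previously submitted $j$, whether or not $j\prec i$.

Given a set $B_i\subseteq[N]$ of \emph{suppressed} indices, determined by $\Hist_i$, the query is
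\[
q_i(x,z)=\begin{cases}\xi_{ix}\oplus z_{xi}\oplus z_i&x\notin B_i,\\0&x\in B_i,\end{cases}
\]
where $z_i$ is the $i$th bit of the argument $z$. Its true mean is $\frac1N\sum_{x\notin B_i}\xi_{ix}$. Let $\psi$ clip its argument to $[-2\tau,2\tau]$, and define
\[
y_{ix}=\one[x\notin B_i]\;\psi(a_i-p_i)\,\frac{\xi_{ix}-p_i}{p_i(1-p_i)},\qquad\mu_{ix}=\E[y_{ix}\mid\Hist_i].
\]
Note that $|y_{ix}|\le8\tau$.

\begin{lemma}\label{lem:fp}
For every $i\in Q$:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\mu_{ix}=0$ unless $x\in S\setminus B_i$.
\item $\sum_x\mu_{ix}^2\le22\tau^2$.
\item If $a_i$ is $\tau$-accurate with probability at least $1/2$ and $\Pr[B_i\not\subseteq S]\le1/20$, then $\E\sum_{x\in S}y_{ix}\ge1/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on $\Hist_i$, and let $J=S\setminus B_i$. The answer $a_i$ is a function of $(\xi_{ix})_{x\in J}$ and the masked bits $(\xi_{ix}\oplus z_{xi})_{x\notin S}$. The masked bits are uniform and independent of $p_i$ and $(\xi_{ix})_x$. So for $x\notin S$, the bit $\xi_{ix}$ is independent of $a_i$ given $p_i$. This gives (i).

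The variables $\zeta_x=(\xi_{ix}-p_i)/(p_i(1-p_i))$ are orthogonal, with second moments at most $16/3$. By Cauchy--Schwarz,
\[
\sum_x\mu_{ix}^2=\E\Big[\psi(a_i-p_i)\sum_x\mu_{ix}\zeta_x\ \Big|\ \Hist_i\Big]\le2\tau\Big(\frac{16}3\sum_x\mu_{ix}^2\Big)^{1/2},
\]
which gives (ii).

For (iii), condition also on the masked bits, so that $a_i$ is a function of $(\xi_{ix})_{x\in J}$ alone. Let $\E_p$ and $\Pr_p$ refer to $p_i=p$. The function $f(p)=\E_p\,\psi(a_i-p)$ is Lipschitz and satisfies $|f|\le2\tau$. Differentiating this finite sum gives, for almost every $p$,
\[
f'(p)=\E_p\sum_{x\in J}y_{ix}-\Pr\nolimits_p\big[|a_i-p|<2\tau\big].
\]
The average of $f'$ over $[1/4,3/4]$ is at least $-8\tau$. Removing the conditioning,
\[
\E\sum_{x\in S}y_{ix}\ge\Pr\big[|a_i-p_i|<2\tau\big]-8\tau .
\]
By Chebyshev's inequality, $|\frac1N\sum_x\xi_{ix}-p_i|<\tau/2$ except with probability $1/20$. If also $B_i\subseteq S$, then $|B_i|/N\le\tau/2$, so the true mean differs from $p_i$ by less than $\tau$. The right side above is therefore at least $\frac12-\frac1{20}-\frac1{20}-8\tau\ge\frac14$.
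\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:attack}]
Let $m=|Q|$. We may assume $n\le m/\tau^2$, since otherwise the bound follows from $w(F)\ge1$. Set
\[
\Lambda=\tau g(F)\sqrt{128\ln(40m^2N)}=O\big(\tau g(F)\sqrt L\big),\qquad
B_i=\Big\{x:\sum_jG_{ij}\,y_{jx}>\Lambda\Big\}.
\]
By transitivity, $G_{ij}=0$ unless $j\prec i$. So once $(z,p,\xi)$ is fixed, induction shows that $B_i$ and $q_i$ are functions of $(a_j)_{j\prec i}$. Each value of $(z,p,\xi)$ thus defines a distribution and a user with plan $P$. Consequently all answers in the experiment are accurate with probability at least $1/2$.

\emph{Only sample points are suppressed.} Let $\mathcal E$ be the event that
\[
\Big|\sum_jG_{ij}(y_{jx}-\mu_{jx})\Big|\le\Lambda\qquad\text{for all }i\in Q,\ x\in[N].
\]
Taken in submission order, the terms are martingale differences, and the $j$th lies in an interval of length $16\tau G_{ij}$ determined by $\Hist_j$. The Azuma--Hoeffding inequality and a union bound give $\Pr[\mathcal E^c]\le1/(20m)$. On $\mathcal E$, Lemma~\ref{lem:fp}(i) implies $B_i\subseteq S$ for all $i$. So Lemma~\ref{lem:fp}(iii) applies to every query.

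\emph{The sample has large total influence.} Let $\theta=44\tau^2$ and $v_{ix}=\min\{\mu_{ix},\theta\}$. Since $\mu_{ix}-v_{ix}\le\mu_{ix}^2/(4\theta)$, parts (ii) and (iii) of Lemma~\ref{lem:fp} give
\begin{equation}\label{eq:need}
\E\sum_{x\in S}\sum_{i\in Q}v_{ix}\ge m\Big(\frac14-\frac18\Big)=\frac m8 .
\end{equation}

\emph{Each point has small total influence.} Fix $x$, and regard $v,\mu,y$ as vectors indexed by $Q$. Put $u=(I+G)v$, so that
\[
u=v+Gv=v+Fu .
\]
We claim that on $\mathcal E$, $u_i\le\theta+2\Lambda$ for all $i$. Use induction along the submission order. If $x\notin B_i$, then $(Gv)_i\le(G\mu)_i\le(Gy)_i+\Lambda\le2\Lambda$, and $v_i\le\theta$. If $x\in B_i$, then $v_i=0$, so $u_i=\sum_{j\prec i}F_{ij}u_j\le\theta+2\Lambda$. This proves the claim. By \eqref{eq:nu}, on $\mathcal E$,
\[
\sum_iv_i=\nu^\top u\le w(F)(\theta+2\Lambda).
\]
Outside $\mathcal E$ we still have $\sum_iv_i\le m\theta$. Since $|S|\le n$, comparison with \eqref{eq:need} yields
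\[
\frac m8\le n\Big(w(F)(\theta+2\Lambda)+\frac\theta{20}\Big)\le2n\,w(F)(\theta+\Lambda).\qedhere
\]
\end{proof}

\section{Guarantees of \CR}\label{app:online}

\begin{proof}[Proof of Theorem~\ref{thm:online}(a)]
The classes are the levels of Lemma~\ref{lem:firstfit} with $V=P$ and $b_t=t$. They depend only on $P$, and class $t$ has $A(C)\le t$. So Lemma~\ref{lem:gauss} gives accuracy.

Let $\kappa=\kappa_1(P)$. An optimal partition has at most $\kappa$ classes and satisfies $\sum_CA(C)\le\kappa^2$. If \CR\ opens $r$ classes, then Lemma~\ref{lem:firstfit} with $t=\lceil r/2\rceil$ gives $\lfloor r/2\rfloor\le\kappa+2\kappa^2/r$. Thus $r=O(\kappa)$, and the number of samples is $\sum_{t\le r}\tilde O(\sqrt t/\tau^2)=\tilde O(\kappa^{3/2}/\tau^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}(b)]
The queries arrive in $r$ blocks. Each block consists of $r$ layers, and each layer of $r^2$ queries. A plan in the family is specified by one \emph{selected} query $\sigma(b,l)$ in each layer $l$ of each block $b$. The predecessors of a query in layer $(b,l)$ are all queries of earlier blocks, together with the $\sigma(b,l')$ for $l'<l$. This relation is transitive. The selected queries form a chain of length $r^2$, and the unselected queries of each block form an antichain. So $\kappa_1(P)\le(1+r)+2r$.

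Assume $n\le r^2/\tau$, as otherwise there is nothing to prove. Run the experiment of Appendix~\ref{app:attack} with $Q=P$, choosing the selections independently and uniformly. The selection $\sigma(b,l)$ has no effect until its layer has been answered, so we add it to the history at that moment. The citations of query $i$ are then determined by $\Hist_i$, and the proof of Lemma~\ref{lem:fp} is unchanged. Define
\[
Z_{blx}=\sum_{l'\le l}y_{\sigma(b,l'),x},\qquad Y_{bx}=\frac1{r^2}\sum_{i\text{ in block }b}y_{ix},\qquad\Lambda=c_0\tau\sqrt{r\ln(rN)},
\]
where $c_0$ is a large constant. Suppress $x$ throughout layer $(b,l)$ if $Z_{b,l-1,x}>\Lambda$, or if $Y_{b'x}>\Lambda/r$ for some $b'<b$. This rule uses only the answers of predecessors, so the mechanism is accurate with probability at least $1/2$.

We use three families of martingales.
\begin{itemize}[noitemsep]
\item For $x\notin S$, the sequence $(Z_{blx})_l$ is a martingale with $r$ increments of size at most $8\tau$.
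\item For $x\notin S$, $Y_{bx}$ is a sum of $r^3$ martingale differences of size at most $8\tau/r^2$.
\item For every $x$, $Y_{bx}-Z_{brx}$ is a sum of $r$ martingale differences of size at most $16\tau$, because each selection is uniform given the answers in its layer.
\end{itemize}
By Azuma--Hoeffding, with probability at least $1-1/(20r^2)$, no $x\notin S$ is ever suppressed and $Y_{bx}\le Z_{brx}+\Lambda$ for all $b$ and $x$.

Within a block, $Z_{blx}$ stops changing once it exceeds $\Lambda$, so $Z_{brx}\le\Lambda+8\tau\le2\Lambda$. On the event above, $Y_{bx}\le3\Lambda$ follows. At most one block has $Y_{bx}>\Lambda/r$, since $x$ is suppressed in all later blocks. Hence $\sum_bY_{bx}\le4\Lambda$ on this event, and $\sum_bY_{bx}\le8\tau r^2$ always. Summing Lemma~\ref{lem:fp}(iii) over the $r^4$ queries gives
\[
\frac{r^2}4\le\E\sum_{x\in S}\sum_bY_{bx}\le n(4\Lambda+\tau).
\]
Since $\ln(rN)=O(\ln(r/\tau))$, the claim follows.
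\end{proof}

\section{Relevant Results from Earlier Work}

The following results are used without proof. None is needed for the lower bounds.

\begin{proposition}[Theorem 1.2 of \cite{GLLMWYZ}]\label{prop:base}
For $k\ge1$ and $\tau,\delta\in(0,1)$, there is a randomized mechanism that uses $(\sqrt k/\tau+1/\tau^2)\operatorname{polylog}(2k/(\tau\delta))$ independent samples from an unknown distribution on a finite domain, and answers $k$ adaptively chosen queries so that all answers are $\tau$-accurate with probability at least $1-\delta$.
\end{proposition}

\begin{proposition}[Theorems 1--4 of \cite{WFRS}]\label{prop:ev}
For any sequence of querying rules, \EV$(\tau,\beta)$ gives only $\tau$-accurate answers with probability at least $1-\beta/2$. Its revenue pays for all samples beyond an initial budget of $36\ln(8/\beta)/\tau^2$. With probability at least $1-\beta$, a given user whose $M$ queries do not depend on the history pays at most $96(1+\ln M)/\tau^2$. With probability at least $1-\beta$, a given autonomous user with $M$ queries pays $\tilde O(\sqrt M/\tau^2)$.
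\end{proposition}

\begin{proposition}\label{prop:dp}
\leavevmode
\begin{enumerate}[label=(\roman*),noitemsep]
\item \textup{\cite{BS}} Suppose an algorithm accesses a dataset of size $n$ only through at most $k$ adaptively chosen empirical means of queries, each perturbed by independent $\mathcal N(0,\sigma^2)$ noise. Let $\gamma=k/(2n^2\sigma^2)$. Then it is $(\gamma+2\sqrt{\gamma\ln(1/\delta)},\delta)$-differentially private for every $\delta\in(0,1)$.
\item \textup{(Theorem 8 of \cite{DFHPRRb}; see also \cite{BNSSSU})} Suppose an $(\epsilon,\delta)$-differentially private algorithm outputs a query from $n\ge2\ln(8/\delta)/\epsilon^2$ independent samples. Then the empirical and true means of the query differ by more than $13\epsilon$ with probability at most $(2\delta/\epsilon)\ln(2/\epsilon)$.
\end{enumerate}
\end{proposition}

\end{document}
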